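\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathscr{K}_X}
\newcommand{\Kh}{\widehat{\mathscr{K}}_X}
\newcommand{\T}{\mathscr{T}}
\newcommand{\rh}{\widehat{r}_{L_*}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hs}[1]{|||#1|||_{HS}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{An elementary proof of the parametric rate for regression\\ with functional errors-in-covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional covariate of finite rank can be separated from a short-range measurement error by deleting a diagonal band of the empirical covariance and fitting a low-rank matrix to the rest. The main theorem of Chakraborty and Panaretos (2017) states that a two-step version of this procedure finds the rank, and estimates the covariance, its generalised inverse and the regression slope at the rate $n^{-1/2}$. We give a short, self-contained proof for the same estimators. It rests on a deterministic bound: a low-rank operator that is close to the true covariance away from the diagonal is close to it everywhere, and so is its generalised inverse. The bound follows from writing one basis of the range in two ways. No identifiability theorem, M-estimation theory or eigenfunction perturbation is needed, and eigenvalues may be repeated. We also spell out three conditions that the original proof uses tacitly, and show that none can be omitted.
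\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62R10, 15A83; secondary 62J05.\\
\textbf{Keywords:} generalised inverse, matrix completion, measurement error, regression calibration.

\tableofcontents

\section{Introduction}\label{sec1}

\subsection*{Background}

When a covariate $X$ is seen only through $W=X+U$, the cross-covariance with the response is unaffected by an uncorrelated error $U$, but the covariance of the covariate is inflated. Correcting a linear regression therefore amounts to estimating and inverting the covariance $\K$ of $X$. For functional covariates, Descary and Panaretos \cite{DP} showed that $\K$ is identifiable if it has finite rank and analytic eigenfunctions and the covariance of $U$ is banded. They estimated it by matrix completion. Chakraborty and Panaretos \cite{CP} built a regression calibration method on this, selecting the rank on a subgrid of fixed size and completing the matrix on the full grid. Their Theorem 1, our subject here, gives consistency of the rank and parametric rates as the grid becomes dense. Other treatments of correlated errors in functional covariates include \cite{JM} and \cite{CXO}. Band deletion is extended to multidimensional domains in \cite{SLR}. The criterion with only the diagonal deleted is analysed in \cite{CPrank}, on a fixed grid and under a condition on its Hessian.

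The only proof of the theorem that we know is the original one. It imports uniqueness of the completion and a bound on the estimated rank from \cite{DP}. It then applies a rate theorem for M-estimators \cite[Theorem 3.4.1]{VW}, and reaches the inverse through eigenfunction perturbation bounds, which divide by the gaps between eigenvalues. The rate theorem needs a quadratic \emph{lower} bound on the population criterion, uniformly in the grid size, whereas display (2.7) of \cite{CP} is an upper bound. This lower bound is the real difficulty. We prove a continuum form of it directly, after which the other tools are unnecessary.

The algebra that we use comes from factor analysis. Identification through disjoint nonsingular blocks of loadings appears in Anderson and Rubin \cite{AR}. Normalising the loadings on one block of variables and solving for them with a second block is the instrumental variable method of Madansky \cite{Mad} and H\"agglund \cite{Hag}. Related block arguments give error bounds for purpose-built completion algorithms under other patterns of missing entries \cite{BY,CCZ,ZC}. The use of analyticity to produce a nonzero minor outside the band is from \cite{DP}.

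\subsection*{Our Setup and Contributions}

The model is that of \cite{CP}. We have $n$ independent copies of
\[
y=\alpha+\langle X,\beta\rangle+\epsilon,\qquad W=X+U,\qquad E(\epsilon\mid W)=0,
\]
where $X$ and $U$ are centred, uncorrelated, measurable second-order processes with paths in $L^2[0,1]$. The error satisfies $\cov(U(s),U(t))=0$ for $|s-t|>\delta$. The operator $\K=\sum_{j=1}^r\lambda_j\,\eta_j\otimes\eta_j$ has rank $1\le r<\infty$, and $\beta$ lies in its range, as identifiability requires. The eigenfunctions are real analytic on $[0,1]$. We use only two consequences of this: the $\eta_j$ are Lipschitz, and a nontrivial linear combination of them has at most countably many zeros. The kernel of $\K$ is
\[
k_X(s,t)=\phi(s)'\phi(t),\qquad \phi=(\lambda_1^{1/2}\eta_1,\dots,\lambda_r^{1/2}\eta_r)'.
\]

Our contribution is to apply the instrumental variable identity to the \emph{fitted} operator, for which it holds exactly, and to do so in $L^2[0,1]$, where no constant can depend on the grid. This gives Proposition \ref{prop1}, which controls the operator and its inverse at once. What remains is to compare each criterion at its minimiser and at the truth, and to compute a variance.

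Section \ref{sec2-1} contains the whole proof. Section \ref{sec2-2} treats functional responses. Our statement lists three conditions that are absent from the statement in \cite{CP} but are used, in stronger forms, in its proof. Section \ref{sec2-3} verifies the two that concern the grids, and Section \ref{sec3} shows that the theorem is false if any of the three is dropped.

\section{Methodology and Theoretical Properties}\label{sec2}

Let $I_{1,L},\dots,I_{L,L}$ be the consecutive cells of length $1/L$ in $[0,1]$. The curves are recorded at nodes $t_j\in I_{j,L}$, from which a subgrid $s_j\in I_{j,L_*}$, $j\le L_*$, is extracted. Both grids may be random, and they are independent of the data. Following \cite{CP}, call a grid \emph{adequate} if its nodes are drawn from continuous laws on their cells. We take this to mean that they are independent and atomless, or else have a joint density.

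Write $K_X=(k_X(t_i,t_j))_{i,j\le L}$, and let $\widehat K_W$ be the empirical covariance matrix of $W$ on the full grid. Their subgrid versions are $K_{X*}$ and $\widehat K_{W*}$. In an $L\times L$ matrix $A$, call the position $(i,j)$ \emph{retained} if $|i-j|>\lceil L/4\rceil$, and define the seminorm
\[
|A|_L^2=L^{-2}\sum_{(i,j)\text{ retained}}A(i,j)^2 .
\]
The Hilbert--Schmidt norm is $\hs{\cdot}$, and $\T^-$ is the Moore--Penrose inverse of $\T$.

\subsection{Scalar-on-function model}\label{sec2-1}

The estimators of \cite{CP} are as follows.
\begin{itemize}
\item[] \textbf{Step 1.} Minimise $|\widehat K_{W*}-\Theta|_{L_*}^2+\tau_n\rank(\Theta)$ over positive semidefinite $\Theta$. Call the minimiser $\widehat\Theta$ and its rank $\rh$.
\item[] \textbf{Step 2.} Minimise $|\widehat K_W-\Theta|_L^2$ over positive semidefinite $\Theta$ of rank $\rh$. Call the minimiser $\widehat K_X$.
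\item[] \textbf{Step 3.} Let $\Kh$ be the operator whose kernel equals $\widehat K_X(i,j)$ on $I_{i,L}\times I_{j,L}$. Set $\widehat\beta_{rc}=\Kh^-\widehat C_{y,W}$, where $\widehat C_{y,W}=n^{-1}\sum_i y_iW_i-\bar y\,\overline W$.
\end{itemize}
Our normalisation of the first criterion only rescales $\tau_n$ by the constant $L_*^2$. By a minimiser we mean any measurable choice that comes within $1/n$ of the infimum. This includes exact minimisers, and leaves no question of existence or uniqueness.

To state the conditions, put
\[
\mu(s,t)=E\{W(s)^2W(t)^2\}+E\{W(s)^2\}E\{W(t)^2\},\qquad
V=L^{-2}\sum_{(i,j)\text{ retained}}\mu(t_i,t_j),
\]
and let $V_*$ be the same average on the subgrid.
\begin{itemize}
\item[(G1)] The subgrid converges in law to an adequate grid. (It may, for instance, be one adequate grid used for all $n$.)
\item[(G2)] $V+V_*=O_P(1)$.
\item[(E)] $E(\epsilon^2\langle W,\eta_j\rangle^2)<\infty$ for $j=1,\dots,r$.
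\end{itemize}

\begin{theorem}[{\cite[Theorem 1]{CP}}]\label{thm1}
Let $E\|X\|^4$, $E\|U\|^4$ and $E\epsilon^2$ be finite, and let $\delta<1/4$. Fix $L_*\ge4(r+1)$, and take grids satisfying {\rm(G1)}, {\rm(G2)} and $L^{-2}=O(n^{-1})$. If $\tau_n\to0$ and $n\tau_n\to\infty$, then
\begin{itemize}
\item[(a)] $P(\rh=r)\to1$;
\item[(b)] $\hs{\Kh-\K}$ and $\hs{\Kh^--\K^-}$ are both $O_P(n^{-1/2})$;
\item[(c)] $\|\widehat\beta_{rc}-\beta\|=O_P(n^{-1/2})$, provided {\rm(E)} holds.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem1}
These conditions ask for nothing beyond what the proof in \cite{CP} uses. That proof treats the subgrid as a single adequate grid, which gives (G1). It uses $\sup_{s,t}\var\{W(s)W(t)\}<\infty$, which gives (G2) by Proposition \ref{prop2}. It applies the central limit theorem to $yW$, whose second moment hypothesis gives (E). For independent uniform nodes and the random subsampling rule of \cite{CP}, both (G1) and (G2) are automatic, again by Proposition \ref{prop2}. Condition (E) is automatic if $\epsilon$ is independent of $W$, and it is necessary for the rate in (c) by Proposition \ref{prop3}.
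\end{remark}

The proof uses one deterministic fact. For an operator $\T$ on $L^2[0,1]$ with kernel $\theta$, define its off-band error $\rho(\T)\ge0$ by
\[
\rho(\T)^2=\iint_{|s-t|\ge1/3}\{\theta(s,t)-k_X(s,t)\}^2\,ds\,dt .
\]

\begin{proposition}\label{prop1}
There are $c,C>0$, depending only on $\K$, such that every self-adjoint $\T$ with $\rank(\T)\le r$ and $\rho(\T)\le c$ satisfies
\[
\hs{\T-\K}+\hs{\T^--\K^-}\le C\rho(\T).
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop1}]
Write $O(\rho)$ for an operator whose Hilbert--Schmidt norm is at most $\rho(\T)$ times a constant depending only on $\K$. Write $\chi_S$ for multiplication by the indicator of $S$. Define $F:\mathbb R^r\to L^2[0,1]$ by $Fx=\phi'x$, so that $\K=FF^*$. Take
\[
J_1=[0,\tfrac19],\qquad J_2=[\tfrac49,\tfrac59],\qquad J_3=[\tfrac89,1].
\]
The $\eta_j$ are linearly independent on each $J_a$, so we can define $\Psi_a=\chi_{J_a}F(F^*\chi_{J_a}F)^{-1}$. Then $F^*\Psi_a=\Id$ and $\K\Psi_a=F$. If $S$ is at distance at least $1/3$ from $J_a$, then $\chi_S(\T-\K)\chi_{J_a}=O(\rho)$, and hence
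\begin{equation}\label{far}
\chi_S\T\Psi_a=\chi_SF+O(\rho).
\end{equation}
Taking $S=J_2$ and applying $\Psi_2^*$ gives
\[
M_a:=\Psi_2^*\T\Psi_a=\Id+O(\rho),\qquad a=1,3.
\]
For small $c$ these matrices are invertible. So $\Psi_2^*$ maps the range of $\T$ onto $\mathbb R^r$, and does so bijectively because $\rank(\T)\le r$. The inverse $G$ of this bijection has two expressions,
\begin{equation}\label{two}
G=\T\Psi_1M_1^{-1}=\T\Psi_3M_3^{-1},
\end{equation}
since both take values in the range of $\T$ and are right inverses of $\Psi_2^*$. Apply \eqref{far} to the first with $S=(1/2,1]$, and to the second with $S=[0,1/2]$. Adding the two halves gives $G=F+O(\rho)$.

As $\T$ is self-adjoint and has the same range as $G$, we have $\T=GNG^*$ for a symmetric $r\times r$ matrix $N$. Now $M_1=NG^*\Psi_1$ and $G^*\Psi_1=\Id+O(\rho)$, so $N=\Id+O(\rho)$. Finally,
\[
\T=GNG^*,\qquad \T^-=G(G^*G)^{-1}N^{-1}(G^*G)^{-1}G^*.
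\]
The second formula holds because its right side is self-adjoint, has the same range as $\T$, and its product with $\T$ is the projection $G(G^*G)^{-1}G^*$ onto that range. Since $F^*F=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ is invertible, both right sides are Lipschitz in $(G,N)$ near $(F,\Id)$. At that point they equal $\K$ and $\K^-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We first bound the sampling error. Condition on the grids, take a retained $(i,j)$, and put $A=W(t_i)$, $B=W(t_j)$ and $\mu=\mu(t_i,t_j)$. Since $|t_i-t_j|\ge1/4>\delta$, we have $E(AB)=K_X(i,j)$. With bars denoting sample means,
\[
\widehat K_W(i,j)-K_X(i,j)=\{\overline{AB}-E(AB)\}-\bar A\bar B.
\]
The first term has second moment at most $\mu/n$. The second has second moment
\[
n^{-3}\big[E(A^2B^2)+(n-1)\{EA^2\,EB^2+2(E(AB))^2\}\big]\le2\mu/n^2 .
\]
Thus $E(|\widehat K_W-K_X|_L^2\mid\text{grids})\le6V/n$, and likewise on the subgrid. By (G2) and Markov's inequality,
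\begin{equation}\label{noise}
d:=|\widehat K_W-K_X|_L=O_P(n^{-1/2}),\qquad d_*:=|\widehat K_{W*}-K_{X*}|_{L_*}=O_P(n^{-1/2}).
\end{equation}

(a) Comparing $\widehat\Theta$ with $K_{X*}$ in Step 1 gives
\[
|\widehat K_{W*}-\widehat\Theta|_{L_*}^2+\tau_n\rh\le d_*^2+\tau_nr+n^{-1}.
\]
Since $n\tau_n\to\infty$, this yields $\rh\le r+o_P(1)$, so $P(\rh\le r)\to1$. Since $\tau_n\to0$, it also yields $|\widehat\Theta-K_{X*}|_{L_*}=o_P(1)$. The upper right $r\times r$ corner is retained, because $L_*-2r+1>\lceil L_*/4\rceil$. By (G1), this corner of $\widehat\Theta$ therefore converges in law to
\[
[\phi(u_1),\dots,\phi(u_r)]'\,[\phi(u_{L_*-r+1}),\dots,\phi(u_{L_*})],
\]
where $(u_j)$ is an adequate grid. Both factors are almost surely invertible. Indeed, $\phi(u)$ lies in a given proper subspace of $\mathbb R^r$ for only countably many $u$, so for independent atomless nodes each column almost surely avoids the span of the preceding ones. In particular the exceptional grids are Lebesgue null, which covers joint densities. The invertible matrices form an open set, so the corner of $\widehat\Theta$ is invertible with probability tending to one. Hence $P(\rh\ge r)\to1$.

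(b) By (a), we may work on the event $\rh=r$. The matrix $K_X$ is positive semidefinite of rank at most $r$, so it is a limit of matrices allowed in Step 2. Therefore $|\widehat K_W-\widehat K_X|_L\le d+n^{-1/2}$, and $|\widehat K_X-K_X|_L\le2d+n^{-1/2}$. A cell $I_{i,L}\times I_{j,L}$ that meets $\{|s-t|\ge1/3\}$ has $|i-j|\ge L/3-1$, so it is retained once $L\ge24$. On each cell, the Lipschitz function $k_X$ is within $O(1/L)$ of $K_X(i,j)$. Consequently
\[
\rho(\Kh)\le2d+n^{-1/2}+O(1/L)=O_P(n^{-1/2}),
\]
and Proposition \ref{prop1} gives both claims.

(c) Put $g=\langle X,\beta\rangle+\epsilon$. As $g$ and $W$ are centred and square integrable, $\widehat C_{y,W}=\overline{gW}+O_P(n^{-1})=O_P(1)$. By (b), $\widehat\beta_{rc}=\K^-\,\overline{gW}+O_P(n^{-1/2})$. The element $\langle X,\beta\rangle W$ has mean $\K\beta$ and a finite second moment, so its sample mean is $\K\beta+O_P(n^{-1/2})$. Since $\K^-\K\beta=\beta$,
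\begin{equation}\label{lin}
\widehat\beta_{rc}-\beta=\frac1n\sum_{i=1}^n\epsilon_i\,\K^-W_i+O_P(n^{-1/2}).
\end{equation}
The summands are independent and centred, and they are square integrable under (E). Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Function-on-function model}\label{sec2-2}

Now let $y=\alpha+\mathscr BX+\epsilon$ take values in a separable Hilbert space, where $\mathscr B$ is bounded and vanishes on the null space of $\K$. With the convention $(f\otimes h)x=\langle h,x\rangle f$, the estimator of \cite{CP} is
\[
\widehat{\mathscr B}_{rc}=\Big(n^{-1}\sum_i y_i\otimes W_i-\bar y\otimes\overline W\Big)\Kh^- .
\]

\begin{theorem}[{\cite[Theorem 2]{CP}}]\label{thm2}
If the hypotheses of Theorem \ref{thm1}, including {\rm(E)}, hold with $\|\epsilon\|^2$ in place of $\epsilon^2$, then $\hs{\widehat{\mathscr B}_{rc}-\mathscr B}=O_P(n^{-1/2})$.
\end{theorem}

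\begin{proof}[Proof of Theorem \ref{thm2}]
Parts (a) and (b) do not involve the response. We have $\hs{f\otimes h}=\|f\|\|h\|$, and $\mathscr BX\otimes W$ is square integrable with mean $\mathscr B\K$. Since $\mathscr B\K\K^-=\mathscr B$, the derivation of \eqref{lin} gives
\[
\widehat{\mathscr B}_{rc}-\mathscr B=\frac1n\sum_{i=1}^n\epsilon_i\otimes\K^-W_i+O_P(n^{-1/2}),
\]
and Chebyshev's inequality applies as before.
\end{proof}

\subsection{Practical choice of the grids}\label{sec2-3}

The subsampling rule of \cite{CP} takes $L=mL_*$ and picks each $s_j$ independently and uniformly among the $m$ nodes in $I_{j,L_*}$. The next result justifies the claims about the grids in Remark \ref{rem1}.

\begin{proposition}\label{prop2}
\begin{itemize}
\item[(a)] If $\sup_{s,t}\var\{W(s)W(t)\}<\infty$ and $\delta<1/4$, then {\rm(G2)} holds for all grids.
\item[(b)] If the $t_j$ are independent with densities at most $\kappa L$, then $EV\le2\kappa^2E\|W\|^4$.
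\item[(c)] Under the subsampling rule, with $L\to\infty$, {\rm(G1)} holds whatever the full grid, and $V=O_P(1)$ implies {\rm(G2)}.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop2}]
(a) Call the supremum $v$. For $|s-t|\ge1/4$, the first term of $\mu(s,t)$ is at most $v+k_X(s,t)^2$. The second differs from the first by $|\cov(W(s)^2,W(t)^2)|\le v$. So $\mu$ is bounded on retained pairs.

(b) Retained pairs have $i\ne j$, so $(t_i,t_j)$ has density at most $\kappa^2L^2$ on its cell. Thus $EV\le\kappa^2\iint\mu=\kappa^2\{E\|W\|^4+(E\|W\|^2)^2\}$.

(c) Draw independent uniform points $u_j\in I_{j,L_*}$, and let $s_j$ be the node of the fine cell containing $u_j$. This realises the rule with $|s_j-u_j|\le1/L$, which proves (G1). A retained subgrid pair consists of nodes $t_p,t_q$ with $|p-q|>m\lceil L_*/4\rceil\ge\lceil L/4\rceil$. Each such pair is chosen with probability $m^{-2}$, so $E(V_*\mid t_1,\dots,t_L)\le V$.
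\end{proof}

\begin{remark}
As in the proof in \cite{CP}, $\widehat C_{y,W}$ was formed from whole curves. One may use instead the step functions $W^L$ equal to $W(t_j)$ on $I_{j,L}$. Suppose that the grid is as in Proposition \ref{prop2}(b), with $\kappa$ fixed, and that $E(\epsilon^2\|W\|^2)<\infty$. Then $E\{(1+g^2)\|W^L\|^2\}\le\kappa E\{(1+g^2)\|W\|^2\}<\infty$. Given the grid, the mean of $gW^L$ is the step version of the Lipschitz function $\K\beta$. So the empirical cross-covariance is $\K\beta+O_P(n^{-1/2}+L^{-1})$, and the rate in (c) again follows from (b).
\end{remark}

\section{Case when one of the conditions fails}\label{sec3}

This section is not needed for the proof. It shows that each of (E), (G1) and (G2) excludes cases in which the conclusion is false although the hypotheses printed in \cite{CP} hold.

\begin{proposition}\label{prop3}
\begin{itemize}
\item[(a)] Under the other hypotheses of Theorem \ref{thm1}, $\|\widehat\beta_{rc}-\beta\|=O_P(n^{-1/2})$ implies {\rm(E)}. Those hypotheses do not imply {\rm(E)}.
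\item[(b)] Without {\rm(G1)}, Theorem \ref{thm1}(a) can fail, even if both grids are adequate for every $n$.
\item[(c)] Without {\rm(G2)}, Theorem \ref{thm1}(b) can fail, even if both grids are adequate for every $n$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop3}]
(a) Fix $j$, put $\zeta_i=\epsilon_i\langle W_i,\eta_j\rangle$, and let $f$ be the characteristic function of $\zeta_1$. Expansion \eqref{lin} did not use (E), so the assumed rate makes $n^{-1/2}\sum_i\zeta_i$ tight. We recall the classical converse to the central limit theorem. Tightness gives $u>0$ with $|f(un^{-1/2})|^{2n}\ge1/2$ for all $n$. Hence
\[
nE\big[1-\cos\{un^{-1/2}(\zeta_1-\zeta_2)\}\big]=n\{1-|f(un^{-1/2})|^2\}\le\log2 .
\]
Fatou's lemma gives $E(\zeta_1-\zeta_2)^2<\infty$, and so $E\zeta_1^2<\infty$.

For the second claim, take $U=0$ and $X(t)\equiv Z$, with $Z$ symmetric, $EZ^4<\infty$ and $EZ^6=\infty$. Let $\epsilon$ be $Z^2$ times an independent random sign. Then $E\epsilon^2<\infty$ but $E(\epsilon^2Z^2)=\infty$.

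(b) Take $U=0$ and $X(t)=Z\sqrt2\sin(\pi L_*t)$, with $Z$ standard normal. Use $L=nL_*$ independent uniform nodes, and set $s_j=t_{nj}$. Condition (G2) holds because $\mu$ is bounded. Each $s_j$ is within $1/L$ of a zero of the sine, so the entries of $\widehat K_{W*}$ are $O_P(n^{-2})$. Comparison with $\Theta=0$ gives $\tau_n\rh\le O_P(n^{-4})+n^{-1}$. Thus $P(\rh=0)\to1$, while $r=1$.

(c) Let $h\ge0$ be square integrable and essentially unbounded on every interval. An example is $\sum_k2^{-k}|t-q_k|^{-1/4}$, summed over the rationals $q_k\in[0,1]$ and set to zero where infinite. Let $Z,\xi_1,\dots,\xi_5$ be independent standard normals, and put $X(t)\equiv Z$ and $U(t)=h(t)\xi_k$ on $I_{k,5}$. Then $\delta=1/5$ and $E\|U\|^4<\infty$. Take $L=nL_*$, draw the $t_j$ independently and uniformly from $\{t\in I_{j,L}:h(t)>n^2\}$, and use the subsampling rule, so that (G1) holds.

Given the grid and the sampled values of $Z$ and $\xi_1$, the entry $\widehat K_W(1,L)$ is Gaussian with variance $h(t_L)^2\widehat K_W(1,1)/n$. This exceeds $n^7/2$ with probability tending to one. So the largest modulus $D$ of a retained entry of $\widehat K_W$ satisfies $D/L^2\to\infty$ in probability. A positive semidefinite matrix of rank one, supported on two rows and columns, fits that entry and its transpose exactly. Its criterion in Step 2 is $|\widehat K_W|_L^2-2D^2/L^2$. If $\rh\ge1$, it is a limit of allowed matrices, and expanding the square in the criterion of $\widehat K_X$ gives
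\[
2D^2/L^2-n^{-1}\le2|\widehat K_W|_L\,|\widehat K_X|_L\le2D\,\hs{\Kh}.
\]
Thus either $\Kh=0$ or $\hs{\Kh}\ge D/L^2-o_P(1)$, and $\Kh$ is inconsistent.
\end{proof}

\end{document}
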